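# Tight Bounds between the Two Notions of Topological Expressivity

Claude

*Autonomous unpublished manuscript*

## Abstract

The topological expressivity of a ReLU network can be measured on its decision region or, as Beshkov recently proposed, on its image. We ask how many neurons it costs to turn one kind of space into the other, up to homotopy equivalence. We prove that every connected decision region of a network with $n$ neurons is equivalent to the image of a network with $O(n)$ neurons. Conversely, every image of a network with $n$ neurons is equivalent to a decision region of a network with $O(n^2)$ neurons. Both bounds are tight. We also prove that depth saves only a constant factor: any homotopy type expressed as an image with $n$ neurons is expressed by the architecture $(n+1,3n+3,n+1)$.

## 1 Introduction

One way to compare neural architectures is through the shapes they can produce. For a classifier $g$ the relevant shape is the decision region $\{g\ge 0\}$. Bianchini and Scarselli (2014) introduced its Betti numbers as a measure of complexity. For ReLU networks, Grigsby and Lindsey (2022) found obstructions caused by small width, and Ergen and Grillo (2024) proved an exponential advantage of depth at fixed input dimension.

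A network $\Phi$ with several outputs has no distinguished decision region, but it has an image $\Phi(X)$, its *representation* of the input. The topology of representations was measured by Naitzat et al. (2020) and described through quotient spaces by Beshkov (2025). Beshkov (2026) turned it into a notion of expressivity. That paper expresses $S^d$ with the architecture $(d,3d+2,d+1)$, extends this to wedges and products of spheres, and suggests ranking spaces by the size of the networks that express them.

Decision regions also rank spaces, so it is natural to ask **whether the two rankings agree**. There is an obstacle in each direction.

- An image must be swept out by a contractible domain. A decision region comes with no such parametrization, and the paths that connect it may cross exponentially many linear regions.
- Membership in a decision region is checked by evaluating the network, whereas membership in an image involves an existential quantifier. For instance, deciding whether an image is the whole space is $\Pi_2^P$-complete (Myrisiotis, 2026).

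The closest work on the second obstacle comes from real algebraic geometry. Building on Gabrielov et al. (2004), Basu and Zell (2010) use fibered joins to replace a projection by an efficiently described set with the same homology below a prescribed degree. The replacement generally has unwanted homology in higher degrees. Concerning depth, Brunck et al. (2026) show that two hidden layers can simulate any ReLU network exactly, but exact simulation at bounded depth can require exponential size (Telgarsky, 2016).

### 1.1 Our contributions

Let $K$ be a connected compact polyhedron. Write $\operatorname{rep}(K)$ for the least number of neurons in a network whose image is homotopy equivalent to $K$. Define $\operatorname{dec}(K)$ in the same way using decision regions. We prove that, with absolute constants $c,C>0$,
$$c\sqrt{\operatorname{dec}(K)}\;\le\;\operatorname{rep}(K)\;\le\;C\operatorname{dec}(K),$$
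and that both extremes occur (Theorems 2.9–2.11). We also show that restricting to one hidden layer and a ReLU output layer changes $\operatorname{rep}$ by at most a constant factor (Theorem 2.4). To our knowledge, the two notions have not been compared quantitatively before.

The left inequality rests on a result that may be useful elsewhere. In the piecewise linear setting, a projection can be eliminated while preserving the entire homotopy type, and we determine the optimal cost of doing so.

## 2 Results

Networks have arbitrary real weights and any depth, and their input domain is a unit cube. Neuron counts include inputs and outputs. For images the last layer applies the ReLU $t^+=\max(t,0)$. This covers affine last layers too, since a large bias only translates the image. For decision regions the last layer is a single affine neuron. We write $\simeq$ for homotopy equivalence and abbreviate piecewise linear to PL. All implied constants are absolute.

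Besides standard convexity and homotopy theory, we use three published results.

- **Nerve theorem** (Borsuk, 1948). A finite union of convex polytopes is homotopy equivalent to its nerve. In particular, suppose finitely many polytopes $C_i^\delta$ decrease to $C_i^0$ as $\delta\downarrow0$. By compactness the nerves agree for small $\delta$, and then $\bigcup_i C_i^\delta\simeq\bigcup_i C_i^0$.
- **Smale's theorem** (Smale, 1957), in the following special case. A continuous semialgebraic surjection between compact semialgebraic sets is a homotopy equivalence if its fibers are contractible.
- **Reingold's theorem** (Reingold, 2008). Whether two vertices of an undirected graph on $N$ vertices are connected is decidable in deterministic space $O(\log N)$.

Our approach is the same in both directions. We first build a small model that differs from the target by exponentially many missing cells. The list of these cells can be computed with little memory. We then attach them by making the configuration graph of that computation part of the space.

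### 2.1 Describing spaces by circuits

**Definition 2.1.** A *circuit of size $n$* has variables $w_1,\dots,w_n$. The first $d$ are inputs, and each later one is a gate $w_j=\ell_j(w_1,\dots,w_{j-1})^+$ with $\ell_j$ affine. A *set of size $n$* consists of the inputs in some box at which an affine function $\ell_0(w)$ vanishes. A *map of size $n$* has at most $n$ components, each affine in the variables of such a circuit.

A decision region of a network $g$ with $n$ neurons has size $n$, since it is the zero set of $(-g)^+$. Absolute values and minima cost $O(1)$ gates, so sizes add, up to a constant factor, under products, intersections and unions. A weak linear inequality, a condition $b\in\{0,1\}$ and a Boolean gate each cost $O(1)$.

The next proposition is a form of the usual mixed-integer encoding of a network (Fischetti and Jo, 2018).

**Proposition 2.2.** *A set of size $n$ is homeomorphic to a set $S=\pi^{-1}(0)\subset[0,1]^n$, where $\pi\ge0$ and one hidden layer of $3n+2$ neurons computes both $w$ and $\pi(w)$. In particular, $S$ is the decision region of the network $-\pi$, of architecture $(n,3n+2,1)$.*

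*Proof.* Let $S$ consist of the full variable vectors $w$ of the points of the set. Rescale so that the input box is a unit cube and all gates take values in $[0,1]$. Put
$$\pi(w)=|\ell_0(w)|+\sum_{j>d}\bigl|w_j-\ell_j(w)^+\bigr|.$$
For $a\ge0$ we have $|a-\ell^+|=a-\ell^++2(\ell-a)^+$. Hence the neurons $w_j^+$, $\ell_j^+$, $(\ell_j-w_j)^+$ and $(\pm\ell_0)^+$ suffice. ∎

We call $S$ the *normal form* of the set. It is a union of convex polytopes $P_v$, indexed by $v\in\{0,1\}^n$. Here $P_v\subset[0,1]^n$ is defined by $\ell_0=0$ and, for each gate $j$,
$$w_j=\ell_j(w)\ \text{ if } v_j=1,\qquad w_j=0\ge\ell_j(w)\ \text{ if } v_j=0.$$

**Definition 2.3.** A *shadow of size $n$ in $\mathbb R^m$* is a set $f(S)$, where $S$ is the normal form of a set of size $n$ and $f$ is the projection onto $m$ of its coordinates.

Up to homeomorphism, both kinds of spaces are shadows. For a decision region, $f$ is the identity. For an image, $S$ is the set of activation vectors, which is homeomorphic to the input cube, and $f$ keeps the output neurons.

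### 2.2 Two layers suffice

We now supply the whole activation vector as input, and let $\pi$ measure how inconsistent it is. On inconsistent inputs the network reveals the input in its output, so that these inputs create no topology.

**Theorem 2.4.** *Let $Y=f(S)$ be a shadow of size $n$ with $S$ contractible. Then a network of architecture $(n+1,3n+3,n+1)$ has image homotopy equivalent to $Y$. This applies to the image $Y$ of any network with $n$ neurons.*

*Proof.* Write $w=(y,z)$ with $y=f(w)$. For $(w,\xi)\in Z=[0,1]^{n+1}$ and $0<\delta\le1$, put
$$t=\pi(w)+\xi,\qquad \Phi(w,\xi)=\Bigl(y,\ t,\ \bigl(z+(t/\delta-1)\mathbf 1\bigr)^+\Bigr).$$
By Proposition 2.2 this network has the stated architecture.

Let $Z_\delta=\{t\le\delta\}$. The map $\Phi$ records $t$ and is injective where $t\ge\delta$. Therefore $\Phi(Z)$ is obtained by attaching $Z$ to $\Phi(Z_\delta)$ along $Z_\delta$.

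The substitution $\tau=t/\delta$ identifies $Z_\delta$ with
$$U_\delta=\{(w,\tau)\in[0,1]^{n+1}:\pi(w)\le\delta\tau\}.$$
It identifies $\Phi(Z_\delta)$ with $g(U_\delta)$, where $g(y,z,\tau)=(y,\tau,(z+(\tau-1)\mathbf1)^+)$ does not depend on $\delta$. Subdivide the cube into polytopes on which $\pi$ and $g$ are affine. The nerve theorem then gives, for small $\delta$,
$$U_\delta\simeq U_0=S\times[0,1],\qquad g(U_\delta)\simeq g(U_0).$$

By the first equivalence, $Z_\delta$ is a contractible subpolyhedron of $Z$, and hence a strong deformation retract of it. The retraction descends to the attached space, so $\Phi(Z)\simeq\Phi(Z_\delta)\simeq g(U_0)$. Finally,
$$(y,\tau,r)\mapsto\bigl(y,(1-a)\tau,(r-a\tau\mathbf1)^+\bigr),\qquad 0\le a\le1,$$
sends $g(w,\tau)$ to $g(w,(1-a)\tau)$. It is thus a deformation retraction of $g(U_0)$ onto $Y\times\{0\}\times\{0\}$. ∎

The number of layers cannot be reduced further. The fibers of $x\mapsto(Ax+b)^+$ are convex, so by Smale's theorem a single layer has contractible image.

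### 2.3 Attaching cells chosen by a computation

**Lemma 2.5.** *Let $B_0\xleftarrow{f_0}E\xrightarrow{f_1}B_1$ be PL maps of compact polyhedra that lie in boxes $I_0,I,I_1$ respectively. Let $M(B_0\leftarrow E\to B_1)$ be the set of $(b_0,e,b_1,t)\in I_0\times I\times I_1\times[0,1]$ satisfying*
$$(t=0,\ b_0\in B_0)\quad\text{or}\quad(t=1,\ b_1\in B_1)\quad\text{or}\quad(e\in E,\ b_0=f_0(e),\ b_1=f_1(e)).$$
*Then $M$ is homotopy equivalent to the double mapping cylinder of $f_0$ and $f_1$. If the three sets and two maps have size $O(s)$, so does $M$.*

*Proof.* The third condition defines a copy of $E\times[0,1]$. Its ends lie in $B_0\times I\times I_1\times\{0\}$ and $I_0\times I\times B_1\times\{1\}$. Collapsing the boxes turns the two end inclusions into $f_0$ and $f_1$. The size bound follows from the description. ∎

**Definition 2.6.** A *family of size $s$* assigns a convex polyhedron $\Lambda_a$ to each *label* $a\in\{0,1\}^r$, with $r\le s$, in the following way. There is one list of at most $s$ weak linear inequalities in at most $s$ real variables. A Boolean circuit of size $s$ computes from $a$ which inequalities are switched on, and these define $\Lambda_a$. The *support* of the family is $\{a:\Lambda_a\neq\emptyset\}$.

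A set of labels is *decidable in space $O(s)$* if a deterministic Turing machine decides it with $O(s)$ tape cells, using membership queries to the supports of $O(1)$ families of size $O(s)$. In each application the machine is fixed, and size parameters are written on its tape.

If all $\Lambda_a$ are bounded, the total space $\Lambda=\{(a,x):x\in\Lambda_a\}$ is a set of size $O(s)$. For example, the polytopes $P_v$ form a bounded family of size $O(n)$.

**Lemma 2.7 (Selection lemma).** *Let $\Lambda$ be a bounded family of size $O(s)$ with support $L\ne\emptyset$, and let $T\subset L$ be decidable in space $O(s)$. There are a set $F$, a finite subset $\Sigma\subset F$ and a homotopy equivalence $\iota:\Lambda\to F$, all of size $O(s)$, with the following property. The component $F_a$ containing $\iota(\Lambda_a)$ has exactly one point of $\Sigma$ if $a\in T$, and none otherwise.*

*Proof sketch.* The complete proof is in Appendix A.1. Take a machine that on input $j$ finds the $j$-th element of $T$. With a clock, its configurations form a forest rooted at $L$. This forest is $F$, and the initial configurations form $\Sigma$. Each query is answered by a certificate of feasibility or infeasibility. The certificates form a convex set, so including them does not change the homotopy type. ∎

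From now on let $D^{p+1}=[-1,1]^{p+1}$ and $S^p=\partial D^{p+1}$, and put
$$G_p=(F\times S^p)\cup(\Sigma\times D^{p+1}).$$

**Corollary 2.8.** *In the setting of Lemma 2.7, let $B$ and $\alpha:\Lambda\times S^p\to B$ have size $O(s)$, and choose points $\lambda_a\in\Lambda_a$. Then*
$$M\bigl(B\xleftarrow{\ \alpha\ }\Lambda\times S^p\xrightarrow{\ \iota\times\mathrm{id}\ }G_p\bigr)$$
*has size $O(s)$. It is homotopy equivalent to $B$ with one $(p+1)$-cell attached along $\alpha(\lambda_a,\cdot)$ for each $a\in T$.*

*Proof.* Each $F_a$ is contractible. If $a\in L\setminus T$, then $\Lambda_a\times S^p$ maps by a homotopy equivalence to the part of $G_p$ over $F_a$, so this part of the cylinder changes nothing. If $a\in T$, that part of $G_p$ is contractible, so the effect is to cone off $\Lambda_a\times S^p\simeq S^p$. ∎

### 2.4 From decision regions to representations

**Theorem 2.9.** *Every connected shadow of size $n$ is homotopy equivalent to the image of a network of architecture $(O(n),O(n),O(n))$. In particular, $\operatorname{rep}(K)\le C\operatorname{dec}(K)$.*

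*Proof.* Let $Y=f(S)$, and let $P=\{(v,w):w\in P_v\}$ be the disjoint union of the pieces of $S$. Consider the family
$$\Lambda_{(u,v)}=\{(w,w')\in P_u\times P_v: f(w)=f(w')\},$$
which has size $O(n)$. View its support as the edge set of an undirected multigraph on the nonempty pieces. This graph is connected because $Y$ is.

Let $T$ consist of the edges whose ends are distinct and are not joined by a path of lexicographically earlier edges. This is the greedy spanning tree, as used by Nisan and Ta-Shma (1995). By Reingold's theorem, $T$ is decidable in space $O(n)$.

Define $\alpha:\Lambda\times S^0\to P$ by sending $(u,v,w,w',-1)$ to $(u,w)$ and $(u,v,w,w',1)$ to $(v,w')$. With $F$ and $G_0$ as above, put
$$\Gamma=M(P\leftarrow\Lambda\times S^0\to G_0),\qquad Y'=M(Y\leftarrow\Lambda\xrightarrow{\ \iota\ }F),$$
where $\Lambda\to Y$ is given by $f(w)=f(w')$. By Corollary 2.8, $\Gamma$ has size $O(n)$ and is homotopy equivalent to the spanning tree, so it is contractible. Since $\iota$ is a homotopy equivalence, $Y'\simeq Y$.

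The coordinate projections $P\to Y$, $\Lambda\times S^0\to\Lambda$ and $G_0\to F$ are surjective and commute with the two diagrams. Choose the boxes for $Y'$ to be the projections of those for $\Gamma$. Then each of the three parts of $\Gamma$ in Lemma 2.5 projects onto the corresponding part of $Y'$. Thus, up to rescaling, $Y'$ is a shadow of a contractible set of size $O(n)$, and Theorem 2.4 applies. ∎

### 2.5 From representations to decision regions

**Theorem 2.10.** *Every shadow of size $n$ in $\mathbb R^m$ is homotopy equivalent to a set of size $O(nm)$. Hence the image of a network with $n$ neurons and $m$ outputs is homotopy equivalent to a decision region of a network with $O(nm)$ neurons. In particular, $\operatorname{dec}(K)\le C\operatorname{rep}(K)^2$.*

*Proof sketch.* The complete proof is in Appendix A.2. The shadow is equivalent to the nerve $N$ of the sets $f(P_v)$, whose dimension may be exponential. An ordered version of the fibered join models the $m$-skeleton of $N$ with size $O(nm)$. A sweep in the manner of Wegner (1975) collapses $N$ onto this skeleton together with a set $T$ of $(m+1)$-simplices. Membership in $T$ is decided by comparing values of linear programs, so Corollary 2.8 attaches exactly these simplices. ∎

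### 2.6 Both bounds are tight

**Theorem 2.11.** *For $n\ge2$, both $\operatorname{rep}(S^n)$ and $\operatorname{dec}(S^n)$ are $\Theta(n)$. For the wedge $K_n$ of $2^{n^2}$ copies of $S^{n-1}$, we have $\operatorname{rep}(K_n)=\Theta(n)$ and $\operatorname{dec}(K_n)=\Theta(n^2)$. The bound $O(nm)$ for shadows in Theorem 2.10 is also of optimal order for $m\ge2$.*

*Proof.* The sphere $\{\|x\|_1=1\}$ has size $O(n)$. An image with $H_n\neq0$ has dimension at least $n$, so it requires $n$ inputs. Together with Theorem 2.9, this proves the first claim.

Next consider a decision region of a network with $k$ neurons. Record whether each input is $0$, $1$ or in between, and record the sign of every other neuron's preactivation. The nonempty patterns are the open cells of a polytopal decomposition of the region. Its total Betti number is therefore at most $3^k$.

For $2\le m\le n$, let
$$Y_{n,m}=\{y\in[0,2^n]^m:\ y_i\in\mathbb Z\text{ for some }i\}.$$
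Up to scaling this is a shadow of size $O(n)$: add bits $b_0,\dots,b_n$ and require $y_i=\sum_j2^jb_j$ for some $i$. It is the $(m-1)$-skeleton of a cube divided into $2^{nm}$ unit cubes. So it is connected and equivalent to a wedge of $2^{nm}$ copies of $S^{m-1}$. It follows that $\operatorname{dec}(Y_{n,m})\ge nm/\log_23$, while $\operatorname{rep}(Y_{n,m})=O(n)$ by Theorem 2.9. For $m=n$, Theorem 2.10 supplies the two matching bounds. ∎

## 3 Discussion

### 3.1 The hierarchy of spaces

Theorem 2.9 gives a description of the ranking proposed by Beshkov (2026). Up to a constant factor, $\operatorname{rep}(K)$ is the least size of a shadow equivalent to $K$. To bound it, one only has to write down constraints, and no parametrization is needed.

As an example, take $2n+1$ vectors $a_i$ in general position in $\mathbb R^{n+1}$. The numbers $|a_i\cdot x|$ determine $x$ up to sign (Balan et al., 2006). Applying this map to $\{\|x\|_1=1\}$ exhibits $\mathbb{RP}^n$ as a shadow of size $O(n)$. Thus $\operatorname{rep}(\mathbb{RP}^n)=\Theta(n)$, the same order as for a single sphere.

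### 3.2 Depth and input dimension

Theorem 2.4 exchanges depth for inputs, so it is consistent with depth separations at fixed input dimension. It also shows how much room there is in the architecture $(d,3d+2,d+1)$, which was introduced to express $S^d$. That architecture expresses the homotopy type of the image of every network with fewer than $d$ neurons.

### 3.3 Limitations

Our bounds count neurons. They do not control the precision of the weights, and we do not claim that the weights can be computed efficiently or found by training. It would be interesting to know whether Theorems 2.4 and 2.9 still hold when the homotopy type must persist on an open set of weights.

## A Proofs

### A.1 Proof of the selection lemma

**Step 1: certificates.** Consider a family with inequality list $Ax\le b$, and a query to its support. By Farkas' lemma, exactly one of two systems is solvable. The first is the subsystem that is switched on. The second is
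$$\eta\ge0,\qquad \eta^TA=0,\qquad\eta^Tb=-1,\qquad\eta_i=0\ \text{ for every row $i$ that is switched off}.$$
Call $(x,0)$ a certificate for the answer "yes" if $x$ solves the first system, and $(0,\eta)$ a certificate for "no" if $\eta$ solves the second. Restrict certificates to a box large enough to contain one for each of the finitely many queries. The triples (query, answer, certificate) then form a set of size $O(s)$. Its fiber over each query is a nonempty convex polytope on which the answer is correct.

**Step 2: a forest.** Viewing a deterministic computation as a forest is standard (see Cook and McKenzie, 1987). Take a machine that, on a binary input $j\in\{1,\dots,|T|\}$, runs through all labels and writes the $j$-th element of $T$ on its output tape. It uses space $O(s)$, so it halts within $2^{O(s)}$ steps.

Encode its configurations cell by cell, and append a clock of $O(s)$ bits that outlasts these runs. A halted configuration stays unchanged apart from the clock. Given the answers for the current contents of the query tapes, one step is computed by a Boolean circuit of size $O(s)$.

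Let $\mathcal V$ be the disjoint union of the set of all labels and the set of *all* bit strings of configuration length, whether or not they occur in a run. With a tag bit and padding, $\mathcal V$ has size $O(s)$. Fix $a_0\in L$, and define $\nu:\mathcal V\setminus L\to\mathcal V$ as follows.

- A string whose clock is not maximal is updated by the step circuit, and its clock is incremented.
- A string whose clock is maximal goes to the label on its output tape.
- A label outside $L$ goes to $a_0$.

Every orbit of $\nu$ ends in $L$. So the edges $\{c,\nu(c)\}$ form a forest with exactly one element of $L$ in each tree. The initial configuration $c_j$ lies in the tree of the $j$-th element of $T$.

**Step 3: a model of the forest.** Let $E$ consist of the elements $c\in\mathcal V$ together with certified answers to their queries. A configuration string queries the contents of its query tapes. A label queries its own membership in $L$, and we require the answer "no". By Step 1, $E$ has size $O(s)$, and its components are convex and correspond bijectively to $\mathcal V\setminus L$. Put
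$$F=M(\mathcal V\leftarrow E\times\{0,1\}\to E).$$
The left map returns $c$ at $0$ and $\nu(c)$ at $1$, and the right map is the projection. By Lemma 2.5, $F$ has size $O(s)$ and is homotopy equivalent to the forest.

Embed $\mathcal V$ in $F$ by $c\mapsto(c,*,*,0)$, using fixed points of the two boxes. Let $\iota(a,x)=a$ and $\Sigma=\{c_1,\dots,c_{|T|}\}$. The set $\Sigma$ has size $O(s)$, since the condition $1\le j\le|T|$ is linear in the bits of $j$. The map $\iota$ induces a bijection of components, and all components are contractible. It is therefore a homotopy equivalence, and Step 2 gives the stated property of $\Sigma$. ∎

### A.2 Proof of Theorem 2.10

Let $Y=f(S)\ne\emptyset$, with $1\le m\le n$. Identify a label $v$ with the integer $\sum_i v_i2^{i-1}$, and put $V=\{v:P_v\ne\emptyset\}$. Let $N$ be the nerve of the sets $f(P_v)$, $v\in V$, so that $N\simeq Y$. Write $N^{(m)}$ for its $m$-skeleton.

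For $\epsilon\in\mathbb R_{>0}^V$ and a simplex $\sigma\in N$, put
$$Q_v=f(P_v)+\epsilon_v[-1,1]^m,\qquad Q_\sigma=\bigcap_{v\in\sigma}Q_v.$$
The facet normals of $Q_v$ do not depend on $\epsilon$. Hence the edges of all the $Q_\sigma$ are parallel to finitely many fixed lines. Choose a linear function $\phi$ that is nonconstant on each of these lines. It has a unique minimizer $y_\sigma$ on $Q_\sigma$, with value $\mu_\sigma$.

By linear programming duality, $\mu_\sigma$ is a maximum of finitely many affine functions of $(\epsilon_v)_{v\in\sigma}$. As in the lexicographic perturbation of linear programs, we set
$$\epsilon_v=\theta^{v+1}.$$
Choose $\theta\in(0,1)$ so small that the $Q_v$ have nerve $N$, and that distinct affine functions among all those just mentioned take distinct values. This is possible because their differences become nonzero polynomials in $\theta$.

**Lemma A.1 (Interval lemma).** *For each $\sigma\in N$ there are simplices $\underline\sigma\subset\sigma\subset\overline\sigma$, with $1\le|\underline\sigma|\le m$, such that*
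$$\{\tau\in N:\mu_\tau=\mu_\sigma\}=\{\tau:\underline\sigma\subset\tau\subset\overline\sigma\}.$$

*Proof.* Let $h$ be the affine function that attains $\mu_\sigma$. Let $\underline\sigma\subset\sigma$ index the variables that occur in $h$ with nonzero coefficient. By the choice of $\theta$, both depend only on the number $\mu_\sigma$.

The inequality $\mu_\sigma\ge h$ holds for every $\epsilon$. So making $\epsilon_v$ arbitrarily large for all $v\in\sigma\setminus\underline\sigma$ does not lower the minimum. It follows that $\underline\sigma\neq\emptyset$ and $\mu_{\underline\sigma}=\mu_\sigma$.

Put $\overline\sigma=\{v:y_\sigma\in Q_v\}$. If $\underline\sigma\subset\tau\subset\overline\sigma$, then $y_\sigma\in Q_\tau\subset Q_{\underline\sigma}$, so $\mu_\tau=\mu_\sigma$. Conversely, suppose $\mu_\tau=\mu_\sigma$. Then $\underline\sigma=\underline\tau\subset\tau$, and both $y_\tau$ and $y_\sigma$ minimize $\phi$ on $Q_{\underline\sigma}$. They coincide, which gives $\tau\subset\overline\sigma$.

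Finally, apply Helly's theorem to $\{\phi<\mu_\sigma\}$ and the sets $Q_v$, $v\in\sigma$. It gives $\tau\subset\sigma$ with $|\tau|\le m$ and $\mu_\tau=\mu_\sigma$. Hence $|\underline\sigma|\le m$. ∎

For $|\sigma|\ge m+2$, define the *pivot* $\rho(\sigma)=\min(\overline\sigma\setminus\underline\sigma)$. It depends only on $\mu_\sigma$. Put
$$T=\{\sigma\in N:\ |\sigma|=m+2,\ \rho(\sigma)\in\sigma\}.$$

**Lemma A.2 (Collapsing lemma).** *The complex $N$ collapses onto $N^{(m)}\cup T$.*

*Proof.* By Lemma A.1, the remaining simplices fall into pairs $(\sigma,\sigma\cup\{\rho\})$, where $|\sigma|\ge m+2$ and $\rho=\rho(\sigma)\notin\sigma$. Remove the pairs in order of decreasing $\mu_\sigma$, and for equal values in order of decreasing $|\sigma|$.

When we reach a pair, let $\tau\supsetneq\sigma$ be a simplex other than $\sigma\cup\{\rho\}$. It has at least $m+3$ vertices, so it belongs to some pair. Either $\mu_\tau>\mu_\sigma$, or that pair is $(\tau\setminus\{\rho\},\tau\cup\{\rho\})$ with $\tau\setminus\{\rho\}\supsetneq\sigma$. In both cases $\tau$ has already been removed. Each removal is thus an elementary collapse. ∎

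Although the perturbation involves exponentially many numbers, it has a short description. Let $R_v$ consist of the pairs $(y,x)$, with $y\in[-1,2]^m$ and $x=(w,r_0,\dots,r_n)\in[0,1]^{2n+1}$, such that
$$w\in P_v,\qquad r_0=\theta,\qquad r_i=\theta^{\,v_i2^{i-1}}r_{i-1},\qquad\|y-f(w)\|_\infty\le r_n.$$
The bit $v_i$ selects one of two fixed linear equations for $r_i$, so $(R_v)$ is a family of size $O(n)$. Since $r_n=\theta^{v+1}$, the projection of $R_v$ to $y$ is $Q_v$ for $v\in V$. For other labels $R_v$ is empty.

For a list $a=(u^0,\dots,u^{m+1})$ with $u^0<\dots<u^{m+1}$, put
$$\Lambda_a=\{(y,x^0,\dots,x^{m+1}):(y,x^j)\in R_{u^j}\text{ for all }j\}.$$
For all other lists, make $\Lambda_a$ empty by switching on the inequality $0\ge1$. This is a bounded family of size $O(nm)$. Its support is the set of $(m+1)$-simplices of $N$.

**Lemma A.3.** *The set $T$ is decidable in space $O(nm)$.*

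*Proof.* Encode a nonempty set $\sigma$ of at most $m+3$ labels by a list of length $m+3$, allowing repetitions. Use one copy of $R_v$ per entry, with a common $y$. Then $\mu_\sigma$ is the minimum of $c^T\zeta$ over a subsystem, selected by $\sigma$, of a fixed system $A\zeta\ge b$ of size $O(nm)$.

For two such sets $\tau$ and $\sigma$, consider the following conditions on $(\zeta,\eta)$:

- $\zeta$ satisfies the rows selected by $\tau$;
- $\eta\ge0$ is supported on the rows selected by $\sigma$, and $A^T\eta=c$;
- $c^T\zeta\le b^T\eta$.

They define a family of size $O(nm)$. Let $\sigma\in N$. By duality, $(\tau,\sigma)$ lies in the support exactly when $\tau\in N$ and $\mu_\tau\le\mu_\sigma$.

By Lemma A.1, a vertex $v\in\sigma$ lies outside $\underline\sigma$ exactly when $\mu_\sigma\le\mu_{\sigma\setminus\{v\}}$. A label $v$ lies in $\overline\sigma$ exactly when $\sigma\cup\{v\}\in N$ and $\mu_{\sigma\cup\{v\}}\le\mu_\sigma$. Each test is one query. The machine checks that $\sigma$ lies in the support of $\Lambda$, scans the labels $v$ to find the pivot, and tests whether it belongs to $\sigma$. ∎

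We now model the skeleton. Let $J$ consist of the tuples $\bigl(y,(t_i,v^i,x^i)_{i=0}^m\bigr)$, with $y\in[-1,2]^m$ and all other coordinates in $[0,1]$, such that:

1. $\max_i t_i=1$;
2. for each $i$, either $t_i=0$, or $v^i\in\{0,1\}^n$ and $(y,x^i)\in R_{v^i}$;
3. for each $i<j$, either $t_i=0$, or $t_j=0$, or $v^i\le v^j$ as integers.

Each comparison in condition 3 is one linear inequality. Hence $J$ has size $O(nm+m^2)=O(nm)$.

**Lemma A.4 (Skeleton lemma).** *Write $[v]$ for the vertex $v$ of $N$. The map*
$$\chi:J\to N^{(m)},\qquad\chi=\sum_{i:\,t_i>0}t_i[v^i]\Big/\sum_i t_i,$$
*is a homotopy equivalence.*

*Proof.* The labels with $t_i>0$ span a simplex, because their sets $Q_{v^i}$ all contain $y$. The map is semialgebraic. It is continuous because $v^i$ is locally constant where $t_i>0$.

Consider a point $\sum_{j=1}^k\gamma_j[u^j]$ of $N^{(m)}$, with $u^1<\dots<u^k$ and all $\gamma_j>0$. Encode $t$ by its normalized partial sums $0\le s_1\le\dots\le s_m\le1$. By condition 3, $t$ occurs in the fiber over this point exactly when the sequence contains the $k-1$ numbers
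$$\gamma_1,\quad\gamma_1+\gamma_2,\quad\dots,\quad\gamma_1+\dots+\gamma_{k-1}.$$
Inserting these numbers into an arbitrary nondecreasing sequence of length $m-k+1$ gives a homeomorphism from a simplex onto the set of such $t$.

Once $t$ is fixed, the labels with $t_i>0$ are determined, and the remaining coordinates range over a nonempty convex polytope. By Smale's theorem, the fiber of $\chi$ is contractible. A second application of the same theorem proves the lemma. ∎

*Proof of Theorem 2.10.* If $N=N^{(m)}$, the set $J$ suffices. Otherwise we define $\alpha:\Lambda\times S^m\to J$ as follows. Take a point $\lambda=(u^0,\dots,u^{m+1},y,x^0,\dots,x^{m+1})$ of $\Lambda$, write $q^j=(u^j,x^j)$, and take $z=(z_0,\dots,z_m)\in S^m$. Keep $y$, set $t_i=(2|z_i|-1)^+$, and fill the rest of the $i$-th block with
$$\max\Bigl(\min\bigl(q^i,\tfrac12-z_i\bigr),\ \min\bigl(q^{i+1},\tfrac12+z_i\bigr)\Bigr),$$
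computed coordinatewise. This vector lies in the unit cube. It equals $q^i$ when $z_i\le-\frac12$ and $q^{i+1}$ when $z_i\ge\frac12$. Conditions 1–3 therefore hold, and $\alpha$ has size $O(nm)$.

Let $\sigma=\{u^0,\dots,u^{m+1}\}$. The map $\chi\circ\alpha(\lambda,\cdot)$ sends $S^m$ into $\partial\sigma$. The preimage of the open facet spanned by $u^0,\dots,u^m$ is $\{z\in S^m:z_i<-\frac12\text{ for all }i\}$, and it is mapped homeomorphically onto that facet. So the map has degree $\pm1$. Up to homotopy equivalence, attaching a cell along it is the same as adding the simplex $\sigma$.

By Lemma A.3 we may apply Corollary 2.8 with $B=J$ and $p=m$. It yields a set of size $O(nm)$ which, by Lemmas A.4 and A.2, is homotopy equivalent to
$$N^{(m)}\cup T\simeq N\simeq Y.$$
Proposition 2.2 turns this set into a decision region of a network with $O(nm)$ neurons. ∎
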